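# THE CRITICAL SAMPLE SIZE FOR UNIFORM CONVERGENCE OF A TRUNCATED PARTICLE FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract**

A particle filter of Heine and Crisan draws $N$ particles in a window of radius $\Delta$ around each observation. It is known to converge uniformly in time when the observations are accurate enough and $N$ is exponential in a power of $\Delta$. We ask how fast $N$ really has to grow when the resampling is multinomial. Suppose that the signal in $\mathbb R^d$ has a drift which is $\alpha$-Lipschitz up to a bounded error, that it is observed directly up to a bounded perturbation, and that the signal and observation noises are isotropic Gaussian with variances $\sigma^2$ and $\tau^2$. If $\alpha\tau^2<\sigma^2+\tau^2$, uniform convergence holds if and only if $N/\Delta^d\to\infty$. If $\alpha\tau^2>\sigma^2+\tau^2$, there is a time-dependent $\alpha$-Lipschitz drift for which it fails whenever $N\le\exp(c\Delta^2)$. In either case $N\ge\exp(C\Delta^2)$ suffices. For more general noises we show that $N/\Delta^d\to\infty$ is necessary and sufficient under tail conditions weaker than those of Heine and Crisan.

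*Keywords:* Discrete-time filter; particle filter; truncation; uniform convergence; sample size; phase transition

2020 Mathematics Subject Classification: Primary 93E11; Secondary 60G35; 65C35

## 1. Introduction

Consider a *signal* $X$ and an *observation process* $Y$ in $\mathbb R^d$, given for $i>0$ by
$$X_i=f_i(X_{i-1})+W_i,\qquad Y_i=h_i(X_i)+V_i .$$
The maps $f_i,h_i$ are measurable, $X_0$ has an arbitrary law $\pi_0$, and $X_0,W_1,V_1,W_2,\dots$ are independent. The *filter* $\pi_i$ is the conditional law of $X_i$ given $\mathcal Y_i:=\sigma(Y_1,\dots,Y_i)$.

When $h_i$ is a bounded perturbation of a bi-Lipschitz map $\tilde h_i$, the signal is unlikely to lie outside the *window*
$$C_i(\Delta):=\{x:|Y_i-\tilde h_i(x)|\le\Delta\}$$
if $\Delta$ is large. Heine and Crisan [7, Sections 5 and 6] proposed a particle filter $\tilde\pi$ which spreads $N$ particles over this window, pairs them with resampled ancestors, and weights the pairs. It is recalled in Section 2. Its error is measured by
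$$\mathcal E(\Delta,N):=\sup_{i>0}\mathrm E\Big[\sup_{\|\varphi\|_\infty\le1}\mathrm E\big[\,|\pi_i\varphi-\tilde\pi_i\varphi|\ \big|\ \mathcal Y_i\big]\Big].$$
For a sample size $N=N(\Delta)$, we call $\tilde\pi$ *uniformly convergent* if $\mathcal E(\Delta,N(\Delta))\to0$ as $\Delta\to\infty$. In [7] this is proved for sufficiently accurate observations, with $N$ exponential in a power of $\Delta$. The simulations there show that $N$ must indeed increase with $\Delta$. The question of this paper is how fast it must increase.

Uniform convergence of particle filters is classical for mixing signals [4]. Truncation was introduced in [10] and [11] as a way of dispensing with mixing, and was developed further in [7] and [1]. On noncompact spaces, time-uniform bounds on the asymptotic variance are given in [13] and [6], and convergence of time averages is proved in [12] for ergodic signals and tight particle systems. More recently, Del Moral and Gerber [2] have treated unstable signals, with a sample size that grows logarithmically in the time horizon. The rate $N^{-1/2}$ is obtained uniformly in time in [3], for time-homogeneous Feynman–Kac models. These results do not determine the relation between $N$ and $\Delta$.

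We work under the following assumptions, which are those of [7] without the condition on $\pi_0$. They are required for all $i>0$ and $x,y\in\mathbb R^d$. The constants $\delta,\gamma$ are nonnegative and the others are positive.

**(A1)** $|f_i(x)-f_i(y)|\le\alpha|x-y|+\delta$.

**(A2)** $h_i=\tilde h_i+\bar h_i$, where $|\bar h_i|\le\gamma$ and $\tilde h_i$ is a $\beta_0$-Lipschitz bijection with a $\beta$-Lipschitz inverse.

**(A3)** $W_i$ has a density with $m_1\exp(-a_1|x|^{b_1})\le\rho_{W_i}(x)\le M_1\exp(-A_1|x|^{B_1})$.

**(A4)** $V_i$ has a density with $m_2\exp(-a_2|x|^{b_2})\le\rho_{V_i}(x)\le M_2\exp(-A_2|x|^{B_2})$.

Theorem 3.1 shows that $N/\Delta^d\to\infty$ is necessary and sufficient under a tail condition which covers all the models treated in [7]. The main results concern the following special case.

**(G)** $\tilde h_i(x)=x$, $W_i\sim\mathcal N(0,\sigma^2I)$ and $V_i\sim\mathcal N(0,\tau^2I)$. We then write
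$$v:=\sigma^2+\tau^2,\qquad\kappa:=\tau^2/v .$$

Under (G), the worst-case sample size jumps from polynomial to exponential at $\alpha\kappa=1$.

- If $\alpha\kappa<1$, then $N/\Delta^d\to\infty$ is necessary and sufficient (Theorem 4.1).
- For every $\alpha$, some sample size $\exp(C\Delta^2)$ is sufficient (Theorem 5.1).
- If $\alpha\kappa>1$, there is a single model, with time-dependent drift, that needs more than $\exp(c\Delta^2)$ particles (Theorem 5.2).

Thus a condition on the accuracy of the observations is really needed, not for uniform convergence itself, but for obtaining it at polynomial cost.

The inequality $\alpha\kappa<1$ is the contraction condition for the 3DVAR estimator. Kelly and Stuart [8] used it to prove that the optimal-proposal particle filter stays near the signal. In their algorithm each particle is placed near the best position for its ancestor. Here particles are placed independently of their ancestors, so the contraction has to come from the weights, and proving this requires an anti-concentration estimate (Lemma 4.1).

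Section 2 describes the algorithm and reduces uniform convergence to tightness around the signal. Section 3 treats general noises. Sections 4 and 5 treat the two sides of the Gaussian threshold, and Section 6 discusses the scope of the results. A calculation concerning the signal of the counterexample is given in Appendix A.

## 2. Exact filter and particle approximation

Assumptions (A1)–(A4) hold throughout. We write $B(x,r)$ for a closed ball. The letters $c,C$ denote positive constants, which may change from line to line and never depend on $i$, $\Delta$ or $N$. Put
$$k_i(x,x'):=\rho_{W_i}(x'-f_i(x)),\qquad g_i(x'):=M_2^{-1}\rho_{V_i}(Y_i-h_i(x'))\le1,\qquad \xi_i:=1+|W_i|+|V_i| .$$
The $\xi_i$ are independent and have stretched exponential tails, uniformly in $i$. By (A2),
$$\beta^{-1}|x-X_i|-2\gamma-|V_i|\le|Y_i-h_i(x)|\le\beta_0|x-X_i|+2\gamma+|V_i|. \tag{2.1}$$
For a probability measure $\mu$ and $m\le n$, let
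$$Z_{m,n}(\mu):=\int\mu(\mathrm dx_m)\prod_{t=m+1}^nk_t(x_{t-1},x_t)g_t(x_t)\,\mathrm dx_t ,$$
and let $Q_{m,n}\mu$ be the normalised $x_n$-marginal of the measure being integrated. Then $\pi_n=Q_{m,n}\pi_m$. Moreover, $Z_{m,n}(\mu)$ is at most 1 and is nonincreasing in $n$.

The particle filter is that of [7, Section 5], with the importance distribution [7, (5.6)] and multinomial resampling. Let
$$\lambda:=N/\operatorname{vol}B(0,\Delta),\qquad\tilde\pi_0:=\pi_0 .$$
At step $i$, draw $N$ independent *pairs* $(\bar X_{i-1}^j,X_i^j)$. The *ancestor* $\bar X^j_{i-1}$ has law $\tilde\pi_{i-1}$. Independently of it, the *particle* $X_i^j$ is drawn so that $\tilde h_i(X_i^j)$ is uniform on $B(Y_i,\Delta)$. Define
$$\Gamma_i:=\frac1\lambda\sum_{j=1}^N\frac{k_i(\bar X_{i-1}^j,X_i^j)\,g_i(X_i^j)}{|\det\tilde h_i'(X_i^j)|}\,\delta_{(\bar X^j_{i-1},X_i^j)},\qquad \tilde\pi_i(A):=\frac{\Gamma_i(\mathbb R^d\times A)}{\Gamma_i(1)} .$$

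Let $\mathcal F_i$ be generated by the signal, the observations and the pairs up to time $i$. Let $\mathcal H_i$ be generated by $\mathcal F_i$ and the entire processes $X$ and $Y$. Finally, let $\omega_i$ be the product of $\tilde\pi_{i-1}$ and Lebesgue measure restricted to $C_i(\Delta)$.

**Lemma 2.1.** *Conditionally on $\mathcal H_{i-1}$, the following hold for any set $D$ of pairs and any function $\psi$ of pairs with $|\psi|\le1$.*

(i) *$\Gamma_i(\psi)$ has mean $\omega_i(k_ig_i\psi)$ and variance at most $C\lambda^{-1}\omega_i(k_ig_i|\psi|)$. In particular, $\Gamma_i(A'\times A)$ has mean at most $\tilde\pi_{i-1}(A')\sup_Ag_i$.*

(ii) *$\Gamma_i(1)\ge c\,\omega_i(D)\inf_Dk_ig_i$, except with probability at most $\exp(-c\lambda\omega_i(D))$.*

(iii) *$\Gamma_i(D)=0$, except with probability at most $C\lambda\omega_i(D)$.*

*Proof.* A pair has density $(\lambda/N)|\det\tilde h_i'(x')|$ with respect to $\omega_i$, and $\beta^{-d}\le|\det\tilde h_i'|\le\beta_0^d$ almost everywhere. Since $k_ig_i\le M_1$, this gives (i). The number of pairs in $D$ is binomial with mean comparable to $\lambda\omega_i(D)$. Chernoff's bound gives (ii), and Markov's inequality gives (iii). ∎

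The growth condition $N/\Delta^d\to\infty$ is already needed at the first step.

**Lemma 2.2.** *For $\Delta\ge2$, we have $\mathcal E(\Delta,N)\ge c\exp(-2N/\Delta^d)$.*

*Proof.* Given $Y_1$, no particle falls in $C_1(1)$ with probability $(1-\Delta^{-d})^N\ge\exp(-2N/\Delta^d)$. Take for $\varphi$ the indicator of $C_1(1)$, and note that $\mathrm E[\pi_1(C_1(1))]>0$. ∎

The next result gives a converse under a tightness condition. Combining forgetting with a finite-horizon estimate is a standard strategy (see [4]), and the role of tightness is emphasised in [12]. Step 2 of the proof is a version of the two-path argument of [9] and [5].

**Proposition 2.1.** *The particle filter is uniformly convergent if $N/\Delta^d\to\infty$ and*
$$\lim_{R\to\infty}\limsup_{\Delta\to\infty}\sup_{i\ge0}\mathrm P\big(\tilde\pi_i(B(X_i,R))<1/R\big)=0. \tag{2.2}$$

*Proof. Step 1: normalising constants.* The exact filter also satisfies (2.2). This is clear for $i=0$. For $i>0$, the point $y:=\tilde h_i^{-1}(Y_i)$ satisfies $|X_i-y|\le\beta(\gamma+|V_i|)$, and $\mathrm E[\pi_i(B(y,R/2)^c)]=\mathrm P(|X_i-y|>R/2)$.

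Suppose that $\mu(B(X_m,R))\ge1/R$. Restricting the integral to $x_m\in B(X_m,R)$ and $x_t\in B(X_t,1)$ for $t>m$ gives
$$-\log Z_{m,m+T}(\mu)\le C(R)+C\sum_{t=m+1}^{m+T}\xi_t^{\max(b_1,b_2)},$$
where the second constant does not depend on $R$. By Chebyshev's inequality, there is therefore a constant $M$ with the following property. For every $\epsilon>0$, all sufficiently large $T$ and $\Delta$, and every $m$, with probability at least $1-\epsilon$,
$$Z_{m,m+T}(\pi_m)\ge e^{-MT}\quad\text{and}\quad Z_{m,m+T}(\tilde\pi_m)\ge e^{-MT}. \tag{2.3}$$

*Step 2: forgetting.* Choose $L$ with $\sup_t\mathrm P(\xi_t>L)\le1/16$, and call $t$ *calm* if $\xi_t\le L$. By (2.1), there is a radius $R'$ such that $g_t\le e^{-16M-8}$ outside $O_t:=B(X_t,R')$ at calm times. By (A1) and (A3), there is $\varepsilon_0\in(0,1)$ such that $k_t\ge\varepsilon_0M_1$ on $O_{t-1}\times O_t$ at calm times.

Put $n=m+T$. For large $T$, with probability at least $1-\epsilon$, at most $T/8$ of the times in $(m,n]$ are not calm. Assume this and (2.3). For $\|\varphi\|_\infty\le1$, the quantity
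$$Z_{m,n}(\pi_m)\,Z_{m,n}(\tilde\pi_m)\,(\pi_n-Q_{m,n}\tilde\pi_m)(\varphi)$$
equals
$$\int\big(\varphi(x_n)-\varphi(x_n')\big)\,\pi_m(\mathrm dx_m)\tilde\pi_m(\mathrm dx_m')\prod_{t=m+1}^n\bar k_t\,g_t(x_t)g_t(x_t')\,\mathrm dx_t\,\mathrm dx_t',$$
where $\bar k_t:=k_t(x_{t-1},x_t)k_t(x_{t-1}',x_t')$.

Let $I_t$ be the indicator that $t$ is calm, $x_{t-1},x_{t-1}'\in O_{t-1}$ and $x_t,x_t'\in O_t$. For $t=m+1,\dots,n$ in turn, replace $\bar k_t$ by $\bar k_t-\varepsilon_0^2M_1^2I_t$. The integral does not change, because the term removed changes sign when $(x_t,\dots,x_n)$ and $(x_t',\dots,x_n')$ are exchanged. The new kernel lies between $0$ and $(1-\varepsilon_0^2I_t)\bar k_t$.

If there are more than $T/8$ calm times at which one of the paths is outside $O_t$, then the product of the likelihoods is at most $e^{-(2M+1)T}$. Otherwise $\sum_tI_t\ge T/2-1$. Dividing by the normalising constants, we obtain
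$$|(\pi_n-Q_{m,n}\tilde\pi_m)(\varphi)|\le2e^{-T}+2(1-\varepsilon_0^2)^{T/2-1}. \tag{2.4}$$

*Step 3: finite horizon.* For $m\le t\le m+T$, let
$$e_t:=\sup_{\|\varphi\|_\infty\le1}\mathrm E\big[\,|(\tilde\pi_t-Q_{m,t}\tilde\pi_m)(\varphi)|\ \big|\ \mathcal H_m\big],$$
so that $e_m=0$. For finite positive measures $\nu,\nu'$ and $\|\varphi\|_\infty\le 1$,
$$\Big|\frac{\nu\varphi}{\nu1}-\frac{\nu'\varphi}{\nu'1}\Big|\le\frac{|\nu\varphi-\nu'\varphi|+|\nu1-\nu'1|}{\nu'1}.$$
Take for $\nu$ the second marginal of $\Gamma_t$, and for $\nu'$ the unnormalised exact update of $Q_{m,t-1}\tilde\pi_m$. On the event (2.3), $\nu'1=Z_{m,t}(\tilde\pi_m)/Z_{m,t-1}(\tilde\pi_m)\ge e^{-MT}$. Lemma 2.1(i) and the bound on $g_t$ outside the window then give
$$e_t\le2e^{MT}\Big(e_{t-1}+C\lambda^{-1/2}+\exp\big(-A_2(\Delta-\gamma)^{B_2}\big)\Big).$$
For fixed $T$, it follows that $\max_te_t\to0$ as $\Delta\to\infty$, uniformly in $m$ and on the event (2.3).

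For times $n\ge T$, combine this with (2.4), taking $m=n-T$. For $n<T$, use it with $m=0$. Since $\mathcal Y_n\subset\mathcal H_m$,
$$\limsup_{\Delta\to\infty}\mathcal E(\Delta,N)\le4\epsilon+2e^{-T}+2(1-\varepsilon_0^2)^{T/2-1}.$$
Let $T\to\infty$ and then $\epsilon\to0$. ∎

## 3. Uniform convergence under tail conditions

We measure the distance of the particle cloud from the signal by its median radius
$$r_i:=\min\{r\ge1:\tilde\pi_i(B(X_i,r))\ge\tfrac12\}.$$
In this section and the next, all estimates are uniform in $i$, in $\Delta$ and in $\lambda\ge1$.

**Lemma 3.1.** *Let $K>0$ and $K'\ge0$. Suppose that $B_2>b_1$, or that $B_2=b_1$ and $A_2(K/\beta)^{b_1}>a_1\alpha^{b_1}+K'$. Then there are $C,\theta>0$ such that, on $\{r_{i-1}\le s\}$,*
$$\mathrm P\Big(\tilde\pi_i(B(X_i,Ks)^c)>\tfrac12\exp(-K's^{b_1})\ \Big|\ \mathcal F_{i-1}\Big)\le C\exp(-s^\theta).$$

*Proof.* We may take $s$ large. Let $\ell:=s^\epsilon$, where $0<\epsilon<\min(1,b_1/b_2)$. By the tail bound on $\xi_i$, we may assume that $\xi_i\le\ell$.

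If $\Delta<(\beta_0+2)\ell$, the whole window lies within distance $o(s)$ of $X_i$, and there is nothing to prove. Otherwise the window contains $B(X_i,\ell)$. Lemma 2.1(ii), applied to $D=B(X_{i-1},s)\times B(X_i,\ell)$, then gives
$$\Gamma_i(1)\ge\exp\big(-(a_1\alpha^{b_1}+o(1))s^{b_1}\big),$$
except with probability $\exp(-c\ell^d)$. By Lemma 2.1(i) and (2.1), the mean of $\Gamma_i(\mathbb R^d\times B(X_i,Ks)^c)$ is at most $\exp(-(A_2+o(1))(Ks/\beta)^{B_2})$. Markov's inequality completes the proof. ∎

**Lemma 3.2.** *Let $B_2\ge b_1$. Suppose that there are $n\ge1$, $\rho<1$ and a function $\eta(s)\to0$ as $s\to\infty$, such that*
$$\mathrm P(r_{i+n}>\rho s\mid\mathcal F_i)\le\eta(s)\quad\text{on }\{r_i\le s\}.$$
*Then the particle filter is uniformly convergent if and only if $N/\Delta^d\to\infty$.*

*Proof.* Necessity is Lemma 2.2. For sufficiency, apply Lemma 3.1 with $K'=0$ and $K$ large, and integrate over $s\ge r_{i-1}$. This gives $\mathrm E[r_i^2\mid\mathcal F_{i-1}]\le Cr_{i-1}^2$. By the Cauchy–Schwarz inequality,
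$$\mathrm E[r_{i+n}\mid\mathcal F_i]\le\big(\rho+C\min(1,\eta(r_i))^{1/2}\big)r_i\le\tfrac12(1+\rho)\,r_i+C .$$
Hence $\sup_i\mathrm E[r_i\mid\mathcal F_0]\le Cr_0$. The variable $r_0$ is finite and does not depend on $\Delta$ or $N$. Thus (2.2) holds, and Proposition 2.1 applies. ∎

**Theorem 3.1.** *Assume (A1)–(A4) and either of the following conditions:*

(i) *$B_2>b_1$;*

(ii) *$B_2=b_1$ and $A_2>a_1(\alpha\beta)^{b_1}$.*

*Then the particle filter is uniformly convergent if and only if $N/\Delta^d\to\infty$.*

*Proof.* Lemma 3.1 applies with $K'=0$ and some $K<1$. Use Lemma 3.2 with $n=1$ and $\rho=K$. ∎

Every case of [7, Theorem 4.1] satisfies (i) or (ii), because the constant $A_2^*$ of that paper exceeds $3a_1(\alpha\beta+\beta)^{b_1}$. The sample size prescribed in [7, (5.5)] grows faster than $\exp(2a_2\Delta^{b_2})$.

## 4. Uniform convergence below the Gaussian threshold

From now on we assume (G), with $M_1$ and $M_2$ equal to the Gaussian normalising constants. Theorem 3.1 covers $\alpha\tau<\sigma$. We now extend its conclusion to $\alpha\kappa<1$.

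For a pair $(x,x')$ at step $i$, write $p:=f_i(x)-Y_i$ and $z:=x'-Y_i$. Completing the square gives
$$k_i(x,x')g_i(x')=M_1\exp\Big(-\frac{|p|^2}{2v}-\frac{|z-\kappa p|^2}{2\kappa\sigma^2}+O(\gamma^2+\gamma|z|)\Big). \tag{4.1}$$
The weight is largest near $z=\kappa p$, which suggests that the distance to the signal contracts by the factor $\alpha\kappa$. There is one obstacle. A well-placed region of ancestors may have so few offspring that none of them is near $\kappa p$, while one of them still outweighs all other particles. We show that the observation noise makes regions of such intermediate mass unlikely.

Let $R$ be large. By Lemma 3.1 we can fix $K>1$, with $(K-1)^2/(2\tau^2)\ge\alpha^2/v$, such that on $\{r_{i-1}\le2R\}$
$$\tilde\pi_i(B(X_i,KR)^c)\le\exp(-\alpha^2R^2/v) \tag{4.2}$$
with conditional probability $1-o(1)$ as $R\to\infty$.

Let $\epsilon>0$ be small. Partition $B(0,K)$ into $n=n(\epsilon)$ Borel sets of diameter at most $\epsilon$, and mark a point in each. Scaling by $R$ and translating by $X_i$ gives a partition of $B(X_i,KR)$ into *cells* $J$, with marked points $x_J$. Two cells are *close* if $|x_J-x_{J'}|\le\epsilon^{1/3}R$.

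**Lemma 4.1.** *Let $\epsilon$ be sufficiently small and then $R$ sufficiently large. If $J$ and $J'$ are not close, then, for every bounded interval $I$,*
$$\mathrm P\Big(|V_i|\le R,\ \log\frac{\tilde\pi_i(J)}{\tilde\pi_i(J')}\in I\ \Big|\ \mathcal F_{i-1},W_i\Big)\le\frac{C|I|}{\epsilon^{1/3}R}.$$
*The event includes the requirement that both masses be positive.*

*Proof.* Write $x_J-x_{J'}=\ell u$ with $|u|=1$ and $\ell>\epsilon^{1/3}R$. Condition also on the component of $V_i$ orthogonal to $u$. Then $Y_i=Y(t):=Y(0)+tu$, where $t\sim\mathcal N(0,\tau^2)$.

We construct the particles for all $t$ at once. Let $\zeta^j$ be independent and uniform on $B(Y(0),\Delta)$, and let $l_j$ be the length of the chord of this ball through $\zeta^j$ in the direction $u$. Let $X^j(t)$ be the point of $\zeta^j+l_j\mathbb Zu$ lying in $B(Y(t),\Delta)$. It is unique except for countably many $t$, which we discard. For each $t$, the points $X^j(t)$ are independent and uniform on the window. Fix the $\zeta^j$ and the ancestors, so that only $t$ is random.

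Call $t$ *admissible* if $|V_i|\le R$ and both cells contain a particle. For admissible $t$, $x\in J$ and $x'\in J'$, we have $|x-x'-\ell u|\le2\epsilon R$ and $|x-Y(t)|\le(K+2)R$. If moreover $\langle x-Y(t),u\rangle\le0$, then
$$\begin{aligned}|x'-Y(t)|^2-|x-Y(t)|^2&=|x-x'|^2-2\langle x-Y(t),x-x'\rangle\\&\ge\big((\epsilon^{1/3}-2\epsilon)^2-4(K+2)\epsilon\big)R^2>0 .\end{aligned} \tag{4.3}$$

Let $t<t'$ be admissible, and let $x=X^j(t)\in J$. If $\langle x-Y(t'),u\rangle\ge0$, then $|x-Y(t')|\le|x-Y(t)|\le\Delta$. Otherwise (4.3), applied at $t'$ to a particle $x'\in J'$, again gives $|x-Y(t')|\le\Delta$. Hence $X^j(t')=x$. So no particle leaves $J$ in passing from $t$ to $t'$. By symmetry, no particle enters $J'$.

In the same passage, the weight of a particle that stays at $x$ is multiplied by $\exp((t'-t)\langle h_i(x),u\rangle/\tau^2)$ and by a factor common to all particles. For $x\in J$ and $x'\in J'$,
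$$\langle h_i(x)-h_i(x'),u\rangle\ge\ell-2\epsilon R-2\gamma\ge\ell/2 .$$
The logarithm of the mass ratio therefore increases by at least $(t'-t)\ell/(2\tau^2)$. Consequently, the admissible $t$ for which it lies in $I$ form a set of diameter at most $2\tau^2|I|/\ell$. Since $t$ has a bounded density, the claim follows. ∎

**Lemma 4.2.** *Let $\alpha\kappa<\rho<1$. Uniformly on $\{r_{i-1}\le2R\}$,*
$$\mathrm P(r_i\le R,\ r_{i+1}>\rho R\mid\mathcal F_{i-1})\to0\qquad\text{as }R\to\infty .$$

*Proof.* Put $\theta:=(\rho-\alpha\kappa)/4$ and $\mu:=\tilde\pi_i$. In this proof, $C$ does not depend on $\epsilon$, and $R$ is large depending on $\epsilon$. Call a cell *light* if $\lambda\mu(J)\le R^{-2d}$, and *heavy* if $\lambda\mu(J)\ge R^{-1/2}$.

*Step 1: the cloud at time $i$.* If $r_i\le R$, some cell $J_0$ meeting $B(X_i,R)$ has $\mu(J_0)\ge1/(2n)$, and is therefore heavy. If $J$ is neither light nor heavy, then
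$$\log\frac{\mu(J)}{\mu(J_0)}\in[-\log\lambda-2d\log R,\ -\log\lambda+\log2n].$$
The length of this interval is $O(\log R)$, whatever the value of $\lambda$. Apply Lemma 4.1 to all pairs of cells that are not close. Outside an event of probability $o(1)$, every such $J$ is close to $J_0$.

Thus each cell $J$ that is not light is close to a heavy cell $J^*$ with $\mu(J^*)\ge\mu(J)$, namely $J$ itself or $J_0$. We may also assume (4.2) and $\xi_{i+1}\le\sqrt R$. Now condition on $\mathcal H_i$ and consider step $i+1$.

Since $|Y_{i+1}-X_{i+1}|\le\theta R$, it suffices to show that, with probability $1-o(1)$, the pairs with $|z|>(\rho-\theta)R$ carry less than half of the mass of $\Gamma_{i+1}$. We may assume that $\Delta>(\rho-\theta)R$, since otherwise there are no such pairs.

*Step 2: lower bounds on the total mass.* Put $p_J:=f_{i+1}(x_J)-Y_{i+1}$. By (A1), $|p_J|\le CR$ for all cells, and $|p_{J_0}|\le(\alpha+C\epsilon)R$.

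Let $J$ be heavy with $|p_J|\le(\alpha+2\theta)R$. For $\epsilon\le\theta$, the ball $\{|z-\kappa p_J|\le\epsilon R\}$ lies in the window. Its product $D$ with $J$ satisfies $\lambda\omega_{i+1}(D)\ge c\epsilon^dR^{d-1/2}\to\infty$. By Lemma 2.1(ii) and (4.1), with probability $1-o(1)$, every such cell satisfies
$$\Gamma_{i+1}(1)\ge\mu(J)\exp\Big(-\frac{|p_J|^2}{2v}-C\epsilon R^2\Big). \tag{4.4}$$
For small $\epsilon$ we may take $J=J_0$, which gives
$$\Gamma_{i+1}(1)\ge\exp\Big(-\frac{\alpha^2R^2}{2v}-C\epsilon R^2\Big). \tag{4.5}$$

*Step 3: the pairs with $|z|>(\rho-\theta)R$.* If the ancestor lies in a cell $J$ that is not light, then $|p-p_{J^*}|\le C\epsilon^{1/3}R$. We assign each pair to the first of the following classes that applies, and use Lemma 2.1 and (4.1).

(a) The ancestor lies outside $B(X_i,KR)$, or $|z|>KR$. By (4.2) and the choice of $K$, the mean mass is at most $2\exp(-\alpha^2R^2/v)$.

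(b) The ancestor lies in a light cell. Such a pair exists with probability at most $CnR^{-2d}R^d=o(1)$.

(c) The ancestor lies in a cell $J$ with $|p_{J^*}|>(\alpha+2\theta)R$. The mean mass is at most
$$\exp\Big(-\frac{(\alpha+2\theta)^2R^2}{2v}+C\epsilon^{1/3}R^2\Big).$$

(d) The ancestor lies in a cell $J$ with $|p_{J^*}|\le(\alpha+2\theta)R$. Then $|z-\kappa p_{J^*}|\ge\theta R$. For each such $J$, the mean mass is at most
$$\mu(J^*)\exp\Big(-\frac{|p_{J^*}|^2}{2v}-\frac{\theta^2R^2}{2\kappa\sigma^2}+C\epsilon^{1/3}R^2\Big).$$

For $\epsilon$ small enough, the bounds in (a) and (c) are at most $e^{-cR^2}$ times the right-hand side of (4.5). The bound in (d) is at most $e^{-cR^2}$ times the right-hand side of (4.4) for $J^*$. Markov's inequality completes the proof. ∎

**Theorem 4.1.** *Assume (A1), (A2) and (G), with $\alpha\kappa<1$. Then the particle filter is uniformly convergent if and only if $N/\Delta^d\to\infty$.*

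*Proof.* Choose $\rho$ with $\max(\alpha\kappa,\frac12)<\rho<1$, and an integer $l$ with $K\rho^{l-1}\le\rho$. Suppose that $r_i\le s$, and put $R_j:=K\rho^{j-1}s$. By (4.2) with $R=s$, we have $r_{i+1}\le R_1$ with probability $1-o(1)$ as $s\to\infty$.

Since $s\le2R_1$ and $R_{j-1}\le2R_j$, Lemma 4.2 gives successively $r_{i+j}\le R_j$ for $j=2,\dots,l$, with probability $1-o(1)$. In particular, $r_{i+l}\le\rho s$, and Lemma 3.2 applies. ∎

## 5. Exponential sample sizes above the threshold

### 5.1. A sufficient sample size

**Theorem 5.1.** *Assume (A1), (A2) and (G), with arbitrary $\alpha$, $\sigma$ and $\tau$. There is $C_*>0$ such that the particle filter is uniformly convergent whenever $N\ge\exp(C_*\Delta^2)$.*

*Proof.* Put $\vartheta:=1/(4\tau^2)$, $\theta:=\vartheta+\alpha^2/\sigma^2$ and $\rho:=\theta/(\theta+\vartheta)\in(\frac12,1)$. Define
$$\psi_i(x):=\exp(-\theta|x-X_i|^2),\qquad\Lambda_i:=-\log\tilde\pi_i(\psi_i).$$
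We claim that, for large $\Delta$,
$$\mathrm E[\Lambda_i\mid\mathcal H_{i-1}]\le\rho\Lambda_{i-1}+C\xi_i^2. \tag{5.1}$$
Since the particles lie in the window,
$$\Lambda_i\le2\theta\Delta^2+C\xi_i^2. \tag{5.2}$$
This proves (5.1) if $\Lambda_{i-1}>4\theta\Delta^2$ or $\xi_i>\Delta-\gamma$.

In the remaining case the window contains $B(X_i,1)$. For $x'$ in this ball,
$$k_i(x,x')g_i(x')\psi_i(x')\ge\psi_{i-1}(x)\exp(-C\xi_i^2).$$
Regard $\psi_i$ as a function of the second coordinate of a pair. The mean $\bar\Gamma$ of $\Gamma_i(\psi_i)$ is then at least $\exp(-\Lambda_{i-1}-C\xi_i^2)\ge\exp(-C\Delta^2)$. By Lemma 2.1(i), the event $\{\Gamma_i(\psi_i)<\bar\Gamma/2\}$ has probability at most $C/(\lambda\bar\Gamma)$, which is at most $\Delta^{-2}$ if $C_*$ is large. By (5.2), this event contributes at most $C\xi_i^2$ to (5.1).

Let $t^2:=\Lambda_{i-1}/(\theta+\vartheta)$ and $H:=\Gamma_i(\mathbb R^d\times B(X_i,t)^c)$. Then $\Gamma_i(1)\le e^{\theta t^2}\Gamma_i(\psi_i)+H$. Off the event just considered,
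$$\Lambda_i\le\log\big(e^{\theta t^2}+2H/\bar\Gamma\big).$$
The right-hand side is always nonnegative, and by (2.1) the mean of $H$ is at most $\exp(-\vartheta t^2+C\xi_i^2)$. Since $\theta t^2=\Lambda_{i-1}-\vartheta t^2=\rho\Lambda_{i-1}$, Jensen's inequality gives (5.1).

It follows that $\sup_i\mathrm E[\Lambda_i\mid\mathcal F_0]\le\Lambda_0+C$. Since $\tilde\pi_i(B(X_i,R))\ge e^{-\Lambda_i}-e^{-\theta R^2}$, condition (2.2) holds, and Proposition 2.1 applies. ∎

### 5.2. An example requiring this sample size

Let $\alpha\kappa>1$ and $h_i(x)=x$. We construct a drift under which the signal is repeatedly offered a small chance of leaving the origin for a deep well. When it finally leaves, the particles follow only the fraction $1-\kappa$ of the way. The drift keeps sending them back to the origin, so they remain at that position.

Fix $\eta>0$ so small that
$$2\eta\le1-\kappa,\qquad(1+\eta)/\alpha\le\kappa-5\eta,$$
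and that the map
$$t\mapsto\sqrt\kappa\,t/(1-\eta)+3\eta \tag{5.3}$$
is a contraction with fixed point below $1-\kappa$. Put $w:=1-\kappa+4\eta$, and choose $m$ so that $m$ iterations of (5.3) take $2$ below $w$. We first record two estimates that hold for any drift.

**Lemma 5.1.** *There are $\chi,c,C>0$, depending only on $d,\eta,\sigma,\tau$, such that the following hold conditionally on $\mathcal H_{i-1}$ whenever $1\le s\le S\le\Delta/4$.*

(i) *If $M\le2S$ and $\tilde\pi_{i-1}(|f_i-Y_i|\le M)\ge\frac12$, then*
$$\tilde\pi_i\big(B(Y_i,\sqrt\kappa M+\eta S)^c\big)\le e^{-\chi S^2},$$
*except with probability at most $Ce^{-\chi S^2}+e^{-c\lambda}$.*

(ii) *If $|Y_i|\le2S$ and $\tilde\pi_{i-1}(f_i\ne0)\le\nu\le\frac12$, then*
$$\tilde\pi_i\big(B((1-\kappa)Y_i,\eta s)^c\big)\le e^{-\chi s^2},$$
*except with probability at most $Ce^{-\chi s^2}+e^{-c\lambda}+C\lambda\nu S^d$.*

*Proof.* In case (ii), put $M:=|Y_i|$. In both cases, apply Lemma 2.1(ii) to $D=\{|p|\le M,\ |z-\kappa p|\le1\}$. By (4.1) with $\gamma=0$, except with probability $e^{-c\lambda}$,
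$$\Gamma_i(1)\ge c\exp\Big(-\frac{M^2}{2v}\Big)=c\exp\Big(-\frac{\kappa M^2}{2\tau^2}\Big).$$
The pairs with $|z|>t$ have mean mass at most $\exp(-t^2/(2\tau^2))$. Taking $t=\sqrt\kappa M+\eta S$ and using Markov's inequality proves (i).

For (ii), use the same bound with $t=3S$. By Lemma 2.1(iii), except with probability $C\lambda\nu S^d$, every pair with $|z|\le3S$ has $f_i(x)=0$. For such pairs, $|p|=M$ and $z-\kappa p=x'-(1-\kappa)Y_i$. Those with $|z-\kappa p|>\eta s$ have mean mass at most
$$C\exp\Big(-\frac{M^2}{2v}-\frac{\eta^2s^2}{4\kappa\sigma^2}\Big).$$
Markov's inequality again gives the claim. ∎

We now define the drift. Let $\epsilon\in(0,w/2]$ be a small constant and $S$ a large integer. With $\bar\Phi$ the standard normal tail function, put
$$a:=\epsilon S,\qquad s_t:=\min\big(a(1+\eta)^{t-1},S\big),\qquad\varsigma^2:=\frac{\sigma^2}{1-\alpha^{-2}},\qquad q:=\bar\Phi(a/\varsigma).$$
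Fix $L$ with $\sum_{j\ge0}\exp(-L\alpha^j)\le\frac14$, and let $T$ be the largest integer with
$$\eta a^2\alpha^{1-T}\ge L\varsigma^2. \tag{5.4}$$
Then $\alpha^T$ is of order $S^2$, and $s_T=S$ for large $S$.

Let $\Psi$ equal $0$ on $[0,wS]$, equal $S$ on $[(1-\eta)S,\infty)$, and be affine in between. Its slope is at most $1/(\kappa-5\eta)\le\alpha$, and $\Psi(y)\le y/(1-\eta)$.

Each drift has the form $f(x)=F(\langle x,e_1\rangle)e_1$, where $e_1$ is the first coordinate vector and $F(y)=-\Psi(|y|)$ for $y\le0$. A *round* consists of $1+m+T$ steps, in which $F$ is defined for $y\ge0$ as follows.

- In the *opening step*, $F(y)=-\Psi(y)$.
- In the next $m+1$ steps, $F(y)=0$. The last of these is called *stage* 1.
- In *stage* $t=2,\dots,T$, $F(y)=\max\big(0,\ s_t+\alpha(y-s_{t-1})\big)$.

Since $s_t\le(1+\eta)s_{t-1}$, the map of stage $t\ge2$ vanishes on $[-wS,ws_{t-1}]$. All these maps are $\alpha$-Lipschitz.

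*Epoch $S$* consists of $\lceil1/q\rceil+1$ rounds, with its very first map replaced by $f\equiv0$. For large $S$, its length $n_S$ satisfies
$$n_S\le\exp(\epsilon^2S^2/\varsigma^2).$$
We fix $\epsilon$ so small that $\epsilon^2/\varsigma^2\le\chi/4$ and
$$n_S\,\mathrm P\big(\max(|W_1|,|V_1|)>\eta S/2\big)\to0\qquad\text{as }S\to\infty. \tag{5.5}$$
The sequence $(f_i)$ runs through the epochs $S=S_0,S_0+1,\dots$ for a large $S_0$. It does not depend on $\Delta$ or $N$.

A round *starts idle* if its opening map sends the signal to $0$. Let $y_t$ be the first coordinate of the signal after stage $t$. The round is a *capture* if it starts idle and
$$y_t\le(1+\eta)s_t\quad\text{for all }t\le T,\qquad y_T\ge S .$$

**Proposition 5.1.** *There is $c_0>0$ such that, for all large $S$, the following event has probability at least $c_0$: throughout epoch $S$ we have $|W_i|\le\eta S/2$, and one of its first $\lceil1/q\rceil$ rounds is a capture.*

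*Proof.* See Appendix A. ∎

**Theorem 5.2.** *Let $d\ge1$ and $\alpha\kappa>1$. Consider the model satisfying (G), with $h_i(x)=x$, any $\pi_0$, and the time-dependent $\alpha$-Lipschitz drift defined above. There is $c_*>0$ such that*
$$\mathcal E(\Delta,N)\ge c_*\qquad\text{whenever }\Delta\ge1/c_*\text{ and }N\le\exp(c_*\Delta^2).$$

*Proof.* By Lemma 2.2, we may assume that $\lambda$ exceeds a large constant. Consider the epoch
$$S:=\Big\lceil\big(2\log\lambda/(\chi\epsilon^2)\big)^{1/2}\Big\rceil .$$
Then $\lambda\le e^{\chi a^2/2}$, and $e^{-c\lambda}\le e^{-\chi S^2}$ for large $\lambda$. If $c_*$ is small, the hypotheses give $\Delta\ge4S$. Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform in $\Delta\ge 4S$.

Condition on a signal path in the event of Proposition 5.1, and consider the first capture of the epoch. The observation noise is independent of the signal. By (5.5) and $T=O(\log S)$, with probability $1-o(1)$ we have $|V_i|\le\eta S/2$ throughout the epoch and $|V_i|\le\eta a$ throughout the capture. Condition on such observations as well. We say that *the cloud is in* a set if that set has $\tilde\pi_i$-mass at least $1-e^{-\chi a^2}$.

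*Step 1: before stage 1.* During the first $m+1$ steps of the capture,
$$|Y_i|\le\eta S,\qquad|f_i(x)|\le\min\big(S,|x|/(1-\eta)\big).$$
We apply Lemma 5.1(i) at each of these steps. After the opening step the cloud is in $B(0,2S)$, whatever its earlier history. If it is in $B(0,tS)$, then one step later it is in $B(0,t'S)$, where $t'$ is the image of $t$ under (5.3). Hence, just before stage 1, the cloud is in $B(0,wS)$, where the map of stage 1 vanishes.

*Step 2: the stages.* We apply Lemma 5.1(ii) at stage $t$, with $s=s_t$ and $\nu=e^{-\chi a^2}$. Here $|Y_i|\le2S$, and the conclusion is that the cloud is in $B((1-\kappa)Y_i,\eta s_t)$. The first coordinate of $Y_i$ lies in $[-\eta S,(1+2\eta)s_t]$. The first coordinates of the points of this ball therefore lie in
$$[-2\eta S,\ (1-\kappa+3\eta)s_t]\subset[-wS,ws_t].$$
The next map vanishes there, whether it belongs to stage $t+1$ or to the next opening step. So the induction continues.

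The exceptional probabilities in Steps 1 and 2, together with that of the next opening step, sum to at most
$$C(m+T)S^de^{-\chi a^2/2}=o(1).$$

*Step 3: the rest of the epoch.* Since $y_T\ge S$, the next opening map sends the signal to $-Se_1$. Since $|W_i|\le\eta S/2$, so do all later maps of the epoch. Hence $|Y_i+Se_1|\le\eta S$ at these times.

The first coordinates in $B((1-\kappa)Y_i,\eta S)$ are then within $2\eta S$ of $-(1-\kappa)S$. They lie in $[-wS,0]$, where every map of the epoch vanishes. We apply Lemma 5.1(ii) repeatedly with $s=S$, taking $\nu=e^{-\chi S^2}$ after the first application. The cloud stays in $B((1-\kappa)Y_i,\eta S)$ until the end of the epoch, except with additional probability
$$Cn_SS^de^{-\chi S^2/2}=o(1).$$

At the last time $i$ of the epoch, this ball is at distance at least $(\kappa-2\eta)S>\kappa S/2$ from $Y_i$. Let $\varphi$ be the indicator of $B(Y_i,\kappa S/2)$, which is determined by the observations. Removing the conditioning, we obtain
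$$\mathrm E[\tilde\pi_i\varphi]\le1-c_0+o(1),\qquad\mathrm E[\pi_i\varphi]=\mathrm P(|V_i|\le\kappa S/2)=1-o(1).$$
Thus $\mathcal E(\Delta,N)\ge c_0/2$ for all large $\lambda$. Decreasing $c_*$ if necessary completes the proof. ∎

## 6. Discussion

Under (G), the condition $A_2>A_2^*$ of [7] reads $t^2(2+(2+t)^2)<1$, where $t=(\alpha+1)\tau/\sigma$. It forces $\tau/\sigma<0.364/(\alpha+1)$. The condition of Theorem 4.1 is
$$(\alpha-1)\tau^2<\sigma^2,$$
which holds at every noise level when $\alpha\le1$. After division of the observations by 4, the two models simulated in [7] satisfy (G), with $\alpha=1$ and $\alpha=\frac12$. For both of them, $N/\Delta\to\infty$ is therefore necessary and sufficient, whatever the noise variances.

The results also bear on the choice of window for a given number of particles. Below the threshold, any $\Delta\to\infty$ with $\Delta=o(N^{1/d})$ gives uniform convergence. In the model of Theorem 5.2, the error is bounded away from zero as soon as $\Delta$ exceeds a fixed multiple of $\sqrt{\log N}$.

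Unlike [7], we give no rate of convergence, and we treat only multinomial resampling. The lower bound is a worst-case statement. It shows that Theorem 4.1 cannot be extended to the class (A1) for any $\alpha>1/\kappa$, but it does not determine the sample size for a given drift, such as a linear one. Whether a polynomial sample size suffices when $\alpha\kappa=1$ is also left open.

## Appendix A. Proof of Proposition 5.1

In a given round, let $W_{(t)}$ be the first coordinate of the signal noise at stage $t$. For $1\le j\le t\le T$, define
$$G_{j,t}:=\alpha^{t-j}\Big(\sum_{u=j}^t\alpha^{j-u}W_{(u)}-s_j\Big),\qquad G_t:=\max_{j\le t}G_{j,t}.$$
Then $G_1=W_{(1)}-s_1$ and $G_t=\max(\alpha G_{t-1},-s_t)+W_{(t)}$.

Suppose that the round starts idle and that $|W_i|\le\eta S/2$ throughout it. The first coordinate of the signal then stays above $-wS$, so $y_t=s_t+G_t$ for all $t\le T$. Consider the disjoint events
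$$\mathcal R:=\{G_T\le-(1-w)S\},\qquad\mathcal C:=\{G_{1,T}\ge0,\ G_t\le\eta s_t\text{ for all }t\le T\}.$$
Under the same suppositions, $\mathcal R$ implies that the next round starts idle, and $\mathcal C$ implies a capture. These events depend only on the noise of the round, so they are independent from round to round.

The sum in the definition of $G_{j,t}$ is centred Gaussian with variance at most $\varsigma^2$. Hence
$$\mathrm P(G_{j,t}>x)\le\bar\Phi\big((s_j+\alpha^{j-t}x)/\varsigma\big) \tag{A.1}$$
whenever the argument of $\bar\Phi$ is nonnegative.

For $2\le j\le T$ and large $S$,
$$s_j-(1-w)\alpha^{j-T}S\ge(1+\eta/2)a .$$
Indeed, if $s_j=S$, the left-hand side is at least $wS\ge2a$. Otherwise $j$ is bounded independently of $S$, so $\alpha^{j-T}S=O(1/S)$, while $s_j\ge(1+\eta)a$. Since $T^2\bar\Phi((1+\eta/2)a/\varsigma)=o(q)$, the terms with $j\ge2$ contribute $o(q)$ to the two union bounds below.

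For $j=1$, we have $\alpha^{1-T}S=O(1/a)$. By (A.1) and the asymptotics of $\bar\Phi$,
$$\mathrm P(\mathcal R^c)\le\bar\Phi\big((a-O(1/a))/\varsigma\big)+o(q)\le Cq .$$
Next, since $a^2\alpha^{-2T}\to0$,
$$\mathrm P(G_{1,T}\ge0)=\bar\Phi\Big(\frac{a}{\varsigma\sqrt{1-\alpha^{-2T}}}\Big)=(1+o(1))\,q .$$
For $x,y\ge0$ we have $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$. Together with (A.1), $s_t\ge a$ and (5.4), this gives
$$\sum_{t=1}^T\mathrm P(G_{1,t}>\eta s_t)\le q\sum_{t=1}^T\exp\Big(-\frac{\eta a^2\alpha^{1-t}}{\varsigma^2}\Big)\le q\sum_{t=1}^T\exp(-L\alpha^{T-t})\le\frac q4 .$$
Thus $\mathrm P(\mathcal C)\ge q/2$ for large $S$.

Consequently, the probability that, for some $j\le\lceil1/q\rceil$, the event $\mathcal R$ occurs in the first $j-1$ rounds and $\mathcal C$ occurs in round $j$ is at least
$$\sum_{j=1}^{\lceil1/q\rceil}(1-Cq)^{j-1}\frac q2\ge\frac12(1-Cq)^{1/q}.$$
This is bounded away from zero. The first round starts idle, and by (5.5) the bound on the signal noise holds throughout the epoch with probability $1-o(1)$. The proposition follows. ∎
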